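\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}

\title{Reduced basis methods\textendash the optimal online cost of variational discretization for box constrained elliptic control problems with measurable data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small {\bf Abstract:} We study linear-quadratic distributed control of elliptic Dirichlet problems in dimension $d\le3$, with box constraints and a fixed positive Tikhonov parameter. The data depend analytically on $P$ parameters and are only bounded and measurable in space. We construct a variationally discrete reduced model with a complete offline-online decomposition. Up to logarithmic factors, it needs $\eps^{-2P/(P+3)}$ bits of online storage and as many online operations to approximate the optimal control and a linear output to accuracy $\eps$. Nothing is assumed about the active set. In the worst case over this class, no surrogate of any kind has a smaller storage exponent, and a linear reduced space for the control needs dimension of order at least $\eps^{-2P/3}$. The offline cost is not estimated.}

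\section{Introduction}
This work takes up a question left open by Ali and Hinze \cite{AH}. They approximate a parameter dependent control problem by reducing only the state and the adjoint state. The control is recovered by a pointwise projection, as in variational discretization \cite{Hinze}. In their experiments much smaller spaces suffice than in \cite{Bader}, where the control is reduced as well. However, the projection has to be integrated over the whole domain for each new parameter, and no offline-online decomposition is given. It therefore remains to decide whether the smaller dimension leads to a cheaper model, and how cheap a model can be.

We answer both questions in the setting of Section~\ref{sec:setting}: box constraints, homogeneous Dirichlet conditions on a Lipschitz domain, $d\le3$, a fixed Tikhonov parameter $\alpha>0$, and bounded measurable data that are analytic in $P$ parameters.
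\begin{itemize}
\item A variationally discrete reduced model attains accuracy $\eps$ with online storage and work $\eps^{-2P/(P+3)}$, up to logarithms (Theorem~\ref{thm:main}). The exponent is below $2$ for every $P$. For comparison, the a priori bound \cite[Theorem~5.7]{AH} calls for $\eps^{-2P}$ snapshots.
\item Unless $(P,d)=(1,3)$, the model rests on a positive quadrature rule with $M$ nodes and error $M^{-1/2-3/(2P)}$, up to logarithms (Theorem~\ref{thm:rate}).
\item In the worst case both exponents are optimal, the first among all surrogates. A linear space for the controls can require dimension $c\eps^{-2P/3}$, so methods that use such a space are not optimal (Theorem~\ref{thm:lower}).
\end{itemize}
The constants depend on $P$ and $\alpha$. We do not estimate the offline cost. The lower bounds use a rapidly oscillating control coefficient and do not exclude cheaper models for smooth data.

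Our exponent is known from the approximation of zonoids and of shallow neural networks \cite{BLM,Mat,Siegel}, with matching entropy and storage bounds in \cite{SX,LLW}. Those results concern integrals of positive parts of \emph{affine} functions. Here the argument of the projection is defined implicitly, is not smooth in the parameter, and does not lie in a space of fixed dimension. We overcome this by showing that the control is a difference of convex functions of the parameter, and by splitting the solution operator into local pieces of small rank. The first step is a quantitative, pointwise variant of the inverse mapping theorems in \cite{VZ,Duda}, followed by Dudley's approximation argument \cite{Dudley}. The second adapts the iteration of Bebendorf and Hackbusch \cite{BH}, with the trace argument of \cite{Li}. The removal of quadrature nodes by partial colouring follows \cite{Mat,Siegel}, and the ridge functions in the lower bound follow \cite{SX}. For empirical quadrature in reduced basis methods we refer to \cite{YP}, and for recent nonlinear surrogates for control problems and variational inequalities to \cite{KLM,Ezz}. We are not aware of sharp complexity bounds for these methods under control constraints.

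\section{General setting}\label{sec:setting}
Let $\PP=[-1,1]^P$, let $\Omega\subset(0,1)^d$, $d\in\{1,2,3\}$, be a Lipschitz domain, and put $Y=H^1_0(\Omega)$. Functions on $\Omega$ are extended by zero. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For $\mu\in\PP$ we consider
\[
(\mathbb P)\qquad\min_{(u,y)\in U_{ad}\times Y}\ \tfrac12\|y-z\|^2_{L^2(\Omega_0)}+\tfrac\alpha2\|u\|^2
\]
subject to
\[
a(y,v;\mu):=\int_\Omega A\nabla y\cdot\nabla v+(a_1\cdot\nabla y+a_0y)v\,dx=(bu+f,v)\quad\forall\,v\in Y.
\]
Here $\alpha>0$, the set $\Omega_0\subset\Omega$ is measurable, and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. The bounds are Borel functions independent of $\mu$, possibly infinite, with $u_a\le u_b$, $u_a\le C_0$ and $u_b\ge-C_0$. We write $\Pi$ for the pointwise projection onto $[u_a,u_b]$. The output of interest is $s(\mu)=(\ell,y(\mu))$ for a given $\ell$ with $\|\ell\|\le1$.

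A family $F(\mu)$ of bounded Borel functions is called \emph{analytic} if it has a tensor Chebyshev expansion $F(\mu)=\sum_\kappa T_\kappa(\mu)F_\kappa$ with $\sup|F_\kappa|\le C_0e^{-c_0|\kappa|}$ for some $C_0,c_0>0$. Equivalently, it extends holomorphically and boundedly to a complex neighbourhood of $\PP$. Products of such families are analytic. Their interpolants of degree $t$ at the tensor Chebyshev points have error $Ce^{-ct}$, and the cardinal polynomials of this interpolation are bounded independently of $t$.

We assume that $A,a_1,a_0,b,f,z$ are analytic, that $A$ is uniformly elliptic, and that $a(\cdot,\cdot;\mu)$ is coercive on $Y$ uniformly in $\mu$. The thermal block problem of \cite{AH,Bader} is an example. Throughout, $C$ and $c$ are positive constants that depend only on $P$, $\Omega$, $\alpha$ and the constants in these assumptions. Errors are measured against the exact solution of $(\mathbb P)$.

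A \emph{cube of level $j$} is a half-open dyadic cube $Q\subset[0,1)^d$ of side $\rho=\rho_Q=2^{-j}$. By $2Q$ and $3Q$ we denote the open concentric cubes of sides $2\rho$ and $3\rho$. If $\hat Q$ is the parent of $Q$, we put $Q^+=3\hat Q$. Let $S_Q=S_Q(\mu)$ be the solution operator of $a(\cdot,\cdot;\mu)$ on $H^1_0(\Omega\cap3Q)$, regarded as an operator on $L^2(\Omega)$. On level zero this is the global solution operator $S$.

We need two classical estimates, see \cite[Theorems 8.25 and 8.29]{GT}. First, the sets $\Omega\cap3Q$ satisfy a uniform exterior cone condition. By scaling there is $\vartheta>0$ such that
\begin{equation}\label{holder}
\|S_Qv\|\le C\rho^2\|v\|,\qquad\sup|S_Qv|+\rho^\vartheta[S_Qv]_{C^\vartheta}\le C\rho^{2-d/2}\|v\|,
\end{equation}
and the same holds for $S_Q^*$. Second, suppose that $y\in Y$ solves the equation associated with $a$, or its adjoint, with right-hand side $v$ in $\Omega\cap B_{2R}$, where $B_{2R}$ is a ball of radius $2R\le2$. Then
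\begin{equation}\label{moser}
\sup_{B_R}|y|\le CR^{-d/2}\big(\|y\|_{L^2(B_{2R})}+R^2\|v\|_{L^2(B_{2R})}\big).
\end{equation}

By \eqref{holder} there are Green's functions $\Gamma_Q(x)\in L^2(\Omega)$ with $(\Gamma_Q(x),v)=(S_Q^*v)(x)$. We set
\[
G_Q(x,\xi)=(\Gamma_Q(x),\Gamma_Q(\xi))_{L^2(\Omega_0)},\qquad k_Q(x,\xi)=\alpha^{-1}b(x)b(\xi)G_Q(x,\xi),
\]
and omit the index on level zero. Thus $G_Q$ is the kernel of $S_Q^*1_{\Omega_0}S_Q$. Let $K$ be the integral operator with the positive semidefinite kernel $k$, and let
\[
g=\alpha^{-1}b\,S^*1_{\Omega_0}(z-Sf),\qquad\lambda=b\,S^*\ell,\qquad\lambda_0=(\ell,Sf).
\]
Problem $(\mathbb P)$ has a unique solution. With the adjoint state $p=S^*1_{\Omega_0}(y-z)$ it is characterized by $u=\Pi(-bp/\alpha)$. Hence
\begin{equation}\label{oc}
u=\Pi(g-Ku),\qquad s=\lambda_0+\int_\Omega\lambda u\,dx.
\end{equation}
We use \eqref{oc} to define $u(\mu,x)$ at every point $x\in\Omega$.

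\begin{lemma}\label{lem:an}
The families $\rho^{d-4}k_Q$, $g$, $\lambda$ and $\lambda_0$ are analytic, with constants independent of $Q$.
\end{lemma}
\begin{proof}
Rescale $Q$ to unit size. By \eqref{holder}, the kernels $\rho^{d-4}G_Q(\mu)$ are bounded in $C^\vartheta$ for $\mu\in\PP$, and so are their Chebyshev coefficients $G_\kappa$. The form $a$ remains coercive in a complex neighbourhood of $\PP$. Therefore $\rho^{-4}S_Q^*1_{\Omega_0}S_Q$ has a bounded holomorphic extension, and the operator with kernel $G_\kappa$ has norm at most $Ce^{-c|\kappa|}$. Averaging $G_\kappa$ over two cubes of side $\delta$ gives
\[
\sup|G_\kappa|\le C\delta^\vartheta+C\delta^{-d}e^{-c|\kappa|}.
\]
The choice $\delta=e^{-c|\kappa|/(2d)}$ yields exponential decay. The same argument applies to $S^*1_{\Omega_0}(z-Sf)$ and $S^*\ell$. It remains to take products and to note that $\lambda_0=(S^*\ell,f)$.
\end{proof}

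\section{The reduced problem and the online procedure}
Let $\nu=\sum_{j=1}^M\omega_j\delta_{x_j}$ be a quadrature rule with nodes in $\Omega$, positive weights and total mass at most one. We consider
\[
(\mathbb P_\nu)\qquad\min_{u_a(x_j)\le u_j\le u_b(x_j)}\ \tfrac12\|y_\nu-z\|^2_{L^2(\Omega_0)}+\tfrac\alpha2\sum_j\omega_ju_j^2,
\]
where $y_\nu=Sf+\sum_j\omega_jb(x_j)u_j\Gamma(x_j)$. With $K_\nu v=\int k(\cdot,\xi)v(\xi)\,d\nu(\xi)$, the optimality condition and the output are
\begin{equation}\label{ocnu}
u_\nu=\Pi(g-K_\nu u_\nu),\qquad s_\nu=\lambda_0+\int\lambda u_\nu\,d\nu.
\end{equation}
As is usual in variational discretization, \eqref{ocnu} defines an admissible control on all of $\Omega$.

\begin{lemma}\label{lem:stab}
Let $\nu$ be any Borel measure on $\Omega$ of mass at most one. For bounded Borel functions $g_1,g_2$, the equations $u_i=\Pi(g_i-K_\nu u_i)$ have unique bounded solutions, and $\sup|u_1-u_2|\le C\sup|g_1-g_2|$.
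\end{lemma}
\begin{proof}
In $L^2(\nu)$ the equations are variational inequalities for the operator $I+K_\nu\ge I$. They are uniquely solvable, and $\|u_1-u_2\|_{L^2(\nu)}\le\|g_1-g_2\|_{L^2(\nu)}$. Since $k$ is bounded, the equations then give the pointwise values and the estimate.
\end{proof}

The function $\Pi(0)$ is the solution for the datum $K_\nu\Pi(0)$. Hence $|u|,|u_\nu|\le C$. We may therefore truncate $u_a$ and $u_b$ without changing $u$ or any $u_\nu$, and until the end of Section~\ref{sec:conv} we assume $|u_a|,|u_b|\le C$.

The next lemma provides the reduced basis. It consists of functions with local support, so that few of them have to be stored at each node.

\begin{lemma}\label{lem:basis}
For every $J\ge1$ there are $n\le CJ^{P+d+1}$ and a kernel
\[
k_N(\mu;x,\xi)=\sum_{Q\text{ of level }1,\dots,J}\rho_Q^{4-d}\sum_{i=1}^n\Theta_i(\mu)\,\phi_{Q,i}(x)\,\psi_{Q,i}(\xi)
\]
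with the following properties. The $\Theta_i$ are the cardinal polynomials of a degree $t\le CJ$, listed with repetitions. The functions $\phi_{Q,i}$ and $\psi_{Q,i}$ are bounded by $C$ and vanish outside $Q$ and $Q^+$, respectively. If a measure $\nu$ satisfies $\nu(Q)\le|Q|$ for all cubes of level $J$, then
\begin{equation}\label{kerr}
\int|k-k_N|(\mu;x,\xi)\,d\nu(\xi)\le C2^{-4J}\qquad\forall\,\mu\in\PP,\ x\in\Omega.
\end{equation}
\end{lemma}
\begin{proof}
\textit{(I) Splitting the kernel:} With $D_Q(x,\xi)=1_Q(x)(k_{\hat Q}-k_Q)(x,\xi)$ we have
\[
k=\sum_{Q\text{ of level }1,\dots,J}D_Q+\sum_{Q\text{ of level }J}1_Q(x)k_Q.
\]
The last sum is bounded by $C2^{-(4-d)J}$ and vanishes for $|x-\xi|_\infty>2^{1-J}$. Dropping it contributes at most $C2^{-4J}$ to \eqref{kerr}.

\textit{(II) Approximating $D_Q$ for fixed $\mu$:} For $v\in L^2(\Omega)$ let
\[
y=(S_{\hat Q}-S_Q)v,\qquad p=(S_{\hat Q}^*1_{\Omega_0}S_{\hat Q}-S_Q^*1_{\Omega_0}S_Q)v,\qquad V=(\rho^2y,p).
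\]
By \eqref{holder} and duality, $\|V\|\le C\rho^{4-d/2}\|v\|_{L^1}$. In $\Omega\cap3Q$ the function $y$ solves the homogeneous equation, and $p$ solves the adjoint equation with right-hand side $1_{\Omega_0}y$.

Take equally spaced concentric cubes $2Q=Q_0\subset\dots\subset Q_t=3Q$, and let $\mathcal H_l$ be the closure in $L^2(Q_l)^2$ of the restrictions of all pairs $V$. By \eqref{moser}, evaluation at a point of $Q_{l-1}$ has norm at most $C(t/\rho)^{d/2}$ on $\mathcal H_l$. Integrating the square of this bound over $Q_{l-1}$, we see that the restriction $R_l:\mathcal H_l\to\mathcal H_{l-1}$ has Hilbert--Schmidt norm at most $Ct^{d/2}$. So there is an operator $F_l$ of rank at most $Ct^d$ with $\|R_l-F_l\|\le1/2$. The product of the operators $R_l-F_l$ has norm at most $2^{-t}$ and differs from $R_1\cdots R_t$ by an operator of rank at most $Ct^{d+1}$.

We apply \eqref{moser} once more to pass from $L^2(2Q)$ to the supremum norm on $Q$. This gives a space $Z$ of bounded functions on $Q$, of dimension $n'\le Ct^{d+1}$, such that every $p|_Q$ has distance at most $C2^{-t}\rho^{4-d}\|v\|_{L^1}$ from $Z$. Letting $v$ concentrate at $\xi$ shows that $(G_{\hat Q}-G_Q)(\cdot,\xi)$ has distance at most $C2^{-t}\rho^{4-d}$ from $Z$.

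Choose $n'$ points of $Q$ at which the modulus of the determinant of a basis of $Z$ is at least half its supremum. By Cramer's rule the cardinal functions of $Z$ for these points are bounded by $2$. We interpolate $G_{\hat Q}-G_Q$ in $x$ and multiply by $\alpha^{-1}b(x)b(\xi)$. This represents $\rho^{d-4}D_Q$, up to a uniform error $Cn'2^{-t}$, as a sum of $n'$ products $\phi(x)\psi(\xi)$ with the required bounds and supports.

\textit{(III) Separating the parameter:} Interpolate $\rho^{d-4}D_Q$ in $\mu$ with degree $t$, and use (II) at each of the $(t+1)^P$ interpolation parameters. By Lemma~\ref{lem:an} the uniform error is at most $Ce^{-ct}$. Every $x$ belongs to one cube per level, so \eqref{kerr} follows when $t$ is a sufficiently large multiple of $J$.
\end{proof}

Let $g_N,\lambda_N,\lambda_{0,N}$ be the interpolants of degree $t$ of $g,\lambda,\lambda_0$. We take $t/J$ so large that their errors are at most $C2^{-4J}$ too. The reduced space $W_N$ is spanned by the $\phi_{Q,i}$ and by the values of $g$ at the interpolation parameters. Its dimension is $N\le Cn2^{dJ}$, and it serves to approximate $-bp/\alpha$. Fix a step size $\gamma\ge c$ with $\gamma(1+\sup|k|)\le1$.

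\begin{algorithm}[Online procedure]\label{algo}\mbox{}\\[1mm]
1. Given $\mu$, evaluate the $\Theta_i(\mu)$ and set $v_j:=\Pi(0)(x_j)$, $j=1,\dots,M$.\\[1mm]
2. \textbf{repeat} $CJ$ times\\[1mm]
3. \qquad $c_{Q,i}:=\rho_Q^{4-d}\Theta_i(\mu)\sum_j\omega_j\psi_{Q,i}(x_j)v_j$\\[1mm]
4. \qquad evaluate $w_N:=g_N(\mu)-\sum c_{Q,i}\phi_{Q,i}$ at the nodes\\[1mm]
5. \qquad $v\leftarrow\Pi((1-\gamma)v+\gamma w_N)$ at the nodes\\[1mm]
6. Return the coefficients of $w_N$ and $s_N:=\lambda_{0,N}(\mu)+\sum_j\omega_j\lambda_N(\mu,x_j)v_j$.
\end{algorithm}

The reduced control is $u_N=\Pi w_N$. The algorithm uses the bounds and the basis functions only through their values at the nodes. As in other reduced basis methods, the full basis is needed only to display the control, and it is not counted as online storage. It remains to choose $\nu$.

\section{Regularity analysis}
A function on a convex set $X$ is called \emph{$L$-dc} if it is the difference of two convex $L$-Lipschitz functions. A function on $X\times\Omega$ is called $L$-dc if this holds for each $x\in\Omega$, with both parts Borel in $x$. We begin with a scalar implicit function theorem.

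\begin{lemma}\label{lem:impl}
Let $F$ be $L$-dc on $[-T,T]\times X$, where $X$ is a compact box. Suppose that $F(-T,\cdot)\le0\le F(T,\cdot)$ and that $t\mapsto F(t,\zeta)-t$ is nondecreasing. Then the root $\tau(\zeta)$ of $F(\cdot,\zeta)$ is $L'$-dc, with $L'$ depending only on $L$.
\end{lemma}
\begin{proof}
Write $F=F_1-F_2$ as in the definition. For $l\in\frac12\mathbb Z$ let $B_l$ be the supremum of those affine $L$-Lipschitz minorants of $F_2$ whose slope in $t$ lies in $[l,l+\frac12]$. We keep the at most $4L+2$ values of $l$ for which such minorants exist. Then $F_2=\max_lB_l$. For $t\le T$ put
\[
A_l(t,\zeta)=\min_{\max(t,-T)\le t'\le T}\big[F_1(t',\zeta)-(l+1)(t'-t)\big].
\]
Both $A_l$ and $B_l$ are continuous and convex on $(-\infty,T]\times X$, and $L$-Lipschitz in $\zeta$. The slopes of $A_l$ in $t$ are at least $l+1$, and those of $B_l$ lie in $[l,l+\frac12]$.

For $-T\le t\le t'\le T$ we have
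\[
F_1(t',\zeta)\ge F(t',\zeta)+B_l(t',\zeta)\ge F(t,\zeta)+B_l(t,\zeta)+(l+1)(t'-t).
\]
Hence $A_l-B_l\ge F$ on $[-T,T]\times X$, with equality where $B_l=F_2$. Consequently $A_l-B_l$ has a unique root $\tau_l(\zeta)\le T$, and $\tau=\max_l\tau_l$.

The function $\max(A_l,B_l)-(l+\frac34)t$ has slopes at most $-\frac14$ to the left of $\tau_l$ and at least $\frac14$ to the right. So both minima
\[
\varphi_\pm(\zeta)=\min_{t\le T}\big[\max(A_l,B_l)(t,\zeta)-(l+\tfrac34)t\pm\tfrac t4\big]
\]
are attained at $\tau_l$. The functions $\varphi_\pm$ are convex and $L$-Lipschitz, and $\tau_l=2\varphi_+-2\varphi_-$. The claim follows from the identity
\[
\max_l(f_l-h_l)=\max_l\Big(f_l+\sum_{l'\ne l}h_{l'}\Big)-\sum_{l'}h_{l'}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dc}
The set $\PP$ is a union of at most $C$ closed dyadic cubes $X_0$ such that $u$ is $C$-dc on each $X_0\times\Omega$.
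\end{theorem}
\begin{proof}
\textit{(I) Removing a part of finite rank:} Fix $\mu^*\in\PP$. We have $k(\mu^*;x,\xi)=(q_x,q_\xi)$ with $q_x=\alpha^{-1/2}b(x)1_{\Omega_0}\Gamma(x)$ and $\|q_x\|\le C$. The operator $\int q_\xi\otimes q_\xi\,d\xi$ has trace at most $C$, so its $i$-th eigenvalue is at most $C/i$. Let $e_i$ be corresponding orthonormal eigenvectors, and put
\[
\varphi_i(x)=(q_x,e_i),\qquad e(\mu;x,\xi)=k(\mu;x,\xi)-\sum_{i\le n_0}\varphi_i(x)\varphi_i(\xi).
\]
Then $|\varphi_i|\le C$ and $\|e(\mu^*;x,\cdot)\|^2\le C/n_0$. We can therefore choose $n_0\le C$ and a side length at least $c$ with the following property. On a cube $X_0\ni\mu^*$ of this size, $|e(\mu)|\le\bar e$ for a kernel $\bar e$ with $\sup_x\|\bar e(x,\cdot)\|\le1/8$. The corresponding operators $E(\mu)$ and $\bar E$ have norm at most $1/8$, both on $L^2(\Omega)$ and on bounded functions.

Put $K_i=E+\sum_{l\le i}\varphi_l\otimes\varphi_l$, so that $I+K_i\ge\frac78I$ and $K_{n_0}=K$. We prove the following claim by induction on $i$. Let $X$ be the product of $X_0$ and a compact box, with points $\zeta=(\mu,\dots)$. Let $h$ be $L$-dc on $X\times\Omega$ with $|h|\le L$. Then the solution of
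\begin{equation}\label{aux}
v=\Pi\big(h(\zeta)-K_i(\mu)v\big)
\end{equation}
is $L'$-dc, where $L'$ depends only on $i$, $L$, $\operatorname{diam}X$ and the usual constants. The theorem is the case $i=n_0$ and $h=g$, because $g+C|\mu|^2$ is convex in $\mu$.

\textit{(II) The case $i=0$:} Equation \eqref{aux} is a contraction in the supremum norm. Hence $v$ and $w=h-Ev$ are Lipschitz in $\zeta$, uniformly in $x$. Write $\delta^2F=F(\zeta+\eta)-2F(\zeta)+F(\zeta-\eta)$. For every function $F$ we have $\delta^2(F_+)\ge-|\delta^2F|$, and thus $|\delta^2(F_+)|\le\delta^2(F_+)+2|\delta^2F|$. Since $v=u_a+(w-u_a)_+-(w-u_b)_+$, it follows that
\[
|\delta^2v|\le\delta^2\Psi+4|\delta^2w|,\qquad\Psi=(w-u_a)_++(w-u_b)_+.
\]
Let $h=h_1-h_2$ with convex parts normalized to be bounded. The kernel of $E$ has two bounded derivatives in $\mu$, and $v$ is bounded and Lipschitz. Therefore
\[
|\delta^2w|\le\delta^2\big(h_1+h_2+C_L|\zeta|^2\big)+\bar E|\delta^2v|
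\]
with a constant $C_L$ depending on $L$. The operator $(I-4\bar E)^{-1}$ preserves positivity and has norm at most $2$. We conclude that $|\delta^2v|\le\delta^2\Phi$ for
\[
\Phi=(I-4\bar E)^{-1}\big(\Psi+4h_1+4h_2+4C_L|\zeta|^2\big).
\]
So the functions $\frac12(\Phi\pm v)$ are convex and Lipschitz, and their difference is $v$.

\textit{(III) The step from $i$ to $i+1$:} Let $\varphi=\varphi_{i+1}$, and let $T\le C$ bound $|(\varphi,v)|$ on $U_{ad}$. For $|t|\le T$ let $v(t,\zeta)$ solve \eqref{aux} with the datum $h-t\varphi$. By induction it is dc, and so is $F(t,\zeta)=t-(\varphi,v(t,\zeta))$. Adding the variational inequalities for two values of $t$ shows that $(\varphi,v(t,\zeta))$ is nonincreasing in $t$. By Lemma~\ref{lem:impl}, the root $\tau(\zeta)$ of $F$ is dc. The solution for $K_{i+1}$ with datum $h$ is the solution for $K_i$ with the dc datum $h-\tau\varphi$. A second use of the induction hypothesis proves the claim.
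\end{proof}

In particular $u$ is Lipschitz in $\mu$, uniformly in $x$. The next estimate will be applied to a sequence of quadrature rules, so it matters that its constant does not depend on the measure.

\begin{corollary}\label{cor:w}
For every finitely supported positive measure $\nu$ on $\Omega$ and every real $m\ge1$ there is a space $W\subset L^2(\nu)$ of dimension at most $Cm$ with
\[
\operatorname{dist}_{L^2(\nu)}(u(\mu),W)\le C\nu(\Omega)^{1/2}m^{-3/(2P)}\qquad\forall\,\mu\in\PP.
\]
\end{corollary}
\begin{proof}
We may assume $\nu(\Omega)=1$. It suffices to treat one convex part $U$ of $u$ on one cube $X_0$. Choose subgradients $q(\mu,x)$ of $U(\cdot,x)$ with $|q|\le C$, and put $\bar q(\mu)=\int q(\mu,x)\,d\nu$. Let $h=m^{-1/P}$. Group the parameters according to the grid cube of side $h$ that contains $\mu+\bar q(\mu)$. There are at most $Cm$ groups, and in each we fix a member $\mu'$.

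Since $\bar q$ is monotone, any $\mu$ in the group of $\mu'$ satisfies $|\mu-\mu'|^2+|\bar q(\mu)-\bar q(\mu')|^2\le Ph^2$. By convexity,
\[
0\le e:=U(\mu)-U(\mu')-q(\mu')\cdot(\mu-\mu')\le(q(\mu)-q(\mu'))\cdot(\mu-\mu').
\]
Thus $e\le Ch$ and $\int e\,d\nu\le Ch^2$, whence $\int e^2\,d\nu\le Ch^3$. Let $W$ be spanned by the functions $U(\mu')$ and the components of the $q(\mu')$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
Fix $J$ and the functions of Lemma~\ref{lem:basis}, and put
\[
r=\frac12+\frac3{2P},\qquad m=2^{dJ}.
\]
We use two known results. By Tchakaloff's theorem \cite{BT}, any finite set of bounded Borel functions on $\Omega$ is integrated exactly by some positive quadrature rule with nodes in $\Omega$. The second is the partial colouring lemma of Lovett and Meka \cite{LM}, with its tolerance sent to zero. If vectors $v_l\in\mathbb R^{M'}$ and numbers $\gamma_l\ge0$ satisfy $\sum_le^{-\gamma_l^2/16}\le M'/16$, then there is $\chi\in[-1,1]^{M'}$ with at least $M'/2$ entries equal to $\pm1$ and $|\chi\cdot v_l|\le\gamma_l|v_l|$ for all $l$.

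We attach the values of $\lambda$ at the interpolation parameters, as further functions $\psi_{Q,i}$, to one cube of level one. This is possible because $Q^+\supset\Omega$ for such a cube.

\begin{lemma}\label{lem:quad}
There is a positive quadrature rule $\nu$ with at most $CnJm$ nodes such that $\nu(Q)=|Q\cap\Omega|$ for all cubes of level $J$, and
\begin{equation}\label{quad}
\Big|\int\psi_{Q,i}\,u(\mu)\,d\nu-\int_\Omega\psi_{Q,i}\,u(\mu)\,dx\Big|\le C|Q|\,(m|Q|)^{-r}
\end{equation}
for all $\mu\in\PP$ and all functions $\psi_{Q,i}$.
\end{lemma}
\begin{proof}
Since $u$ is Lipschitz and $r\le2$, it suffices to prove \eqref{quad} for $\mu$ in a grid $S_{\rm train}$ of width $m^{-2}$. We start from a rule that is exact for the indicators of the cubes of level $J$ and for the integrands in \eqref{quad} with $\mu\in S_{\rm train}$. There are at most $2^{CJ}$ such integrands.

\textit{(I) Removing a fixed fraction of the nodes:} Suppose that the current rule $\nu$ has the correct masses on level $J$, and that it has $M=C_1nJm'$ nodes with $m'\ge m$. Here $C_1\ge64$ is a constant fixed below. At least $M/2$ nodes have weight at most $2/M$. We call them light, and associate with a function $F$ the vector $[F]=(\omega_jF(x_j))_{j\text{ light}}$.

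Apply Corollary~\ref{cor:w} to the restriction of $\nu$ to $Q^+$, whose mass is at most $C|Q|$. We obtain a space $W_Q$ of dimension at most $Cm'|Q|$ and remainders $e_{Q,\mu}\in u(\mu)+W_Q$ with
\[
\big|[\psi_{Q,i}e_{Q,\mu}]\big|\le CM^{-1/2}|Q|^{1/2}(m'|Q|)^{-3/(2P)}.
\]
In the partial colouring lemma we take $\gamma_l=0$ for the vectors $[1_Q]$ with $Q$ of level $J$, and for the vectors $[\psi_{Q,i}w]$ with $w$ in a basis of $W_Q$. There are at most $CnJm'$ of these, which is at most $M/64$ for large $C_1$. For the vectors $[\psi_{Q,i}e_{Q,\mu}]$, $\mu\in S_{\rm train}$, we take $\gamma_l=C\sqrt J$, so that they contribute at most $1$ to $\sum e^{-\gamma_l^2/16}$. The whole sum is then at most $M/32$, and the lemma applies.

After a change of sign, at least $M/8$ entries of $\chi$ equal $-1$. We multiply each light weight by $1+\chi_j$. This removes at least $M/8$ nodes and keeps the masses on level $J$. The integral of $\psi_{Q,i}u(\mu)$ changes by at most
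\[
C\sqrt J\,M^{-1/2}|Q|^{1/2}(m'|Q|)^{-3/(2P)}\le C|Q|(m'|Q|)^{-r}.
\]

\textit{(II) Summing the errors:} We repeat (I) until fewer than $C_1nJm$ nodes remain. Each step multiplies $m'$ by at most $7/8$, and $m'\ge m$ in the last step. The errors are therefore dominated by a geometric series, which gives \eqref{quad}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let the assumptions of Section~\ref{sec:setting} hold, with $(P,d)\ne(1,3)$. For every $M\ge2$ there is a positive quadrature rule $\nu$ with at most $M$ nodes such that
\[
\sup_\Omega|u(\mu)-u_\nu(\mu)|+|s(\mu)-s_\nu(\mu)|\le CM^{-\frac12-\frac3{2P}}(\log M)^C\qquad\forall\,\mu\in\PP.
\]
\end{theorem}
\begin{proof}
Take $\nu$ from Lemma~\ref{lem:quad}. The restriction on $(P,d)$ means that $dr\le4$. We apply \eqref{kerr} to $\nu$ and to Lebesgue measure, and then use \eqref{quad}. Since every $x$ lies in one cube per level,
\[
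\sup_\Omega|(K_\nu-K)u|\le C2^{-4J}+Cn\sum_{j=1}^J2^{-(4-d)j}\,2^{-dj}\,(m2^{-dj})^{-r}\le CnJm^{-r}.
\]
The exact control solves \eqref{ocnu} with $g$ replaced by $g+(K_\nu-K)u$. Moreover, \eqref{quad} bounds the quadrature error for $\lambda_Nu$ by $Cnm^{-r}$. Lemma~\ref{lem:stab} now gives
\begin{equation}\label{err}
\sup_\Omega|u-u_\nu|+|s-s_\nu|\le CnJm^{-r}.
\end{equation}
Choose $J$ as large as the budget of $M$ nodes permits. If $M$ is too small for $J=1$, take $\nu=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:setting} hold, with any $P\ge1$ and $d\le3$. For $0<\eps<1/2$ put
\[
B(\eps)=C\,\eps^{-2P/(P+3)}\,|\log\eps|^C.
\]
There are a space $W_N$ of bounded functions, of dimension at most $B(\eps)$, and a table of at most $B(\eps)$ bits with the following property. Given $\mu\in\PP$ and the table, a procedure that does not depend on the problem data computes the coefficients of some $w_N\in W_N$ and a number $s_N$ such that
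\[
\sup_\Omega|u(\mu)-\Pi w_N|+|s(\mu)-s_N|\le\eps.
\]
It uses at most $B(\eps)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
\textit{(I) The case $(P,d)\ne(1,3)$:} We use Algorithm~\ref{algo} with the rule of Lemma~\ref{lem:quad}. Each node lies in at most $CJ$ of the sets $Q^+$. So the table consists of at most $CMJn$ bounded numbers and their indices, and one pass through the loop takes $CMJn$ operations. We round all stored numbers to $CJ$ bits.

The map $v\mapsto\Pi((1-\gamma)v+\gamma(g-K_\nu v))$ has the fixed point $u_\nu$ and Lipschitz constant $1-\gamma$ in $L^2(\nu)$. All iterates are bounded by $C$. By \eqref{kerr}, the update in the algorithm, including the effect of rounding, differs from this map by at most $C2^{-4J}$. After $CJ$ passes we therefore have $\|v-u_\nu\|_{L^2(\nu)}\le C2^{-4J}$. Using \eqref{kerr} again,
\[
\sup_\Omega|u_\nu-\Pi w_N|+|s_\nu-s_N|\le C2^{-4J}.
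\]
By \eqref{err} the total error is at most $CnJm^{-r}$. The least $J$ for which this is at most $\eps$ satisfies $J\le C|\log\eps|$ and $m\le C\eps^{-1/r}|\log\eps|^C$. Finally, $1/r=2P/(P+3)$.

\textit{(II) The case $(P,d)=(1,3)$:} Here interpolation of snapshots suffices. On an interval of Theorem~\ref{thm:dc} write $u=U_1-U_2$ with bounded convex parts, and let $w=g-Ku$. Since $g$, $k$, $\lambda$ and $\lambda_0$ have two bounded derivatives in $\mu$,
\[
|\delta^2w(\cdot,x)|+|\delta^2s|\le\delta^2\varphi,\qquad\varphi(\mu)=C\mu^2+C\int_\Omega(U_1+U_2)(\mu)\,dx.
\]
Thus $\varphi\pm w(\cdot,x)$ and $\varphi\pm s$ are convex. The errors of piecewise linear interpolation of $w$ and $s$ are therefore bounded by that of $\varphi$.

Choose $C\eps^{-1/2}$ breakpoints such that $\mu+\varphi'(\mu)$ increases by at most $\sqrt\eps$ on each open subinterval. Replace each breakpoint by its two neighbours in a dyadic grid of width comparable to $\eps$. The interpolation error is then at most $C\eps$. We store the breakpoints and the rounded values of $s$, let $W_N$ be spanned by the snapshots of $w$, and rescale $\eps$.
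\end{proof}

\section{An example with matching lower bounds}
The lower bounds already hold for the Poisson equation with a constant control bound.

\begin{example}[Oscillating control coefficient]\label{ex}
Let $\Omega=\Omega_0=(0,1)^d$, $D=(\frac13,\frac23)^d$, $a(y,v)=(\nabla y,\nabla v)$, $\alpha=1$ and $U_{ad}=\{u\ge1\}$. Fix $p_0\in C_c^\infty(\Omega)$ with $p_0=-1$ on $D$, and put
\[
z=\Delta p_0,\quad\ell=S1_D,\quad b(\mu,x)=1_D(x)\big(1+\theta(x)\cdot\mu-\tau(x)\big),\quad f=-F_0(\mu)1_D.
\]
Here $\theta:D\to[0,1]^P$ and $\tau:D\to[-P,P]$ are Borel functions, and $F_0$ is a cubic polynomial whose coefficients are bounded in terms of $P$. All these problems satisfy the assumptions of Section~\ref{sec:setting} with the same constants.
\end{example}

Let $1/h$ be an even integer, and let $\mathcal D$ be the set of the $h^{1-P}$ directions $\theta=(1,\theta')$ with $\theta'\in h\mathbb Z^{P-1}\cap[0,1)^{P-1}$. Fix $0\ne\chi\in C_c^\infty(0,1)$ with $|\chi^{(P+3)}|\le1$, and let $\zeta$ be either $\chi'$ or $\chi'+2h\chi$. Define
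\[
v_{\theta,i}(\mu)=\zeta^{(P)}(\theta\cdot\mu/h-i),\qquad\theta\in\mathcal D,\quad i=0,\dots,\tfrac1{2h}-1.
\]
Fix a weight $\varrho\in C_c^\infty((-1,1)^P)$ with $0\le\varrho\le1$ and $\varrho=1$ on $[-\frac34,\frac34]^P$. Let $\mathbf G$ be the Gram matrix of the $v_{\theta,i}$ in $L^2(\varrho\,d\mu)$.

\begin{lemma}\label{lem:gram}
We have $\operatorname{tr}\mathbf G\ge ch^{1-P}$ and $\|\mathbf G\|\le Ch$.
\end{lemma}
\begin{proof}
Integrating in $\mu_1$ for $|\mu_2|,\dots,|\mu_P|\le1/(4P)$ shows that each of the $h^{-P}/2$ diagonal entries is at least $ch$.

For a coefficient vector $\sigma=(\sigma_\theta)_\theta$ put $Z_\theta(t)=\sum_i\sigma_{\theta,i}\zeta(t/h-i)$ and $V_\theta=h^PZ_\theta^{(P)}$. Both functions have $L^2(\mathbb R)$ norm at most $C\sqrt h|\sigma_\theta|$. For $\theta\ne\tilde\theta$ there is a unit vector $e\perp\tilde\theta$ with $|e\cdot\theta|\ge c|\theta-\tilde\theta|$. Integrating by parts $P$ times in the direction $e$ gives
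\[
\Big|\int\varrho\,V_\theta(\theta\cdot\mu)V_{\tilde\theta}(\tilde\theta\cdot\mu)\,d\mu\Big|\le Ch\big(1+|\theta-\tilde\theta|/h\big)^{-P}|\sigma_\theta||\sigma_{\tilde\theta}|.
\]
This bound also holds for $\theta=\tilde\theta$. Since $(1+|j|)^{-P}$ is summable over $\mathbb Z^{P-1}$, Schur's test completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $P\ge1$, $d\le3$, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(a)] Fix any map that assigns a number to a bit string and a parameter. Suppose that for every problem of Example~\ref{ex} there is a string of at most $B$ bits with which this map reproduces $s$ on $\PP$ up to an error $\eps$. Then $B\ge c\eps^{-2P/(P+3)}$.
\item[(b)] For some problem of Example~\ref{ex}, every positive rule $\nu$ of mass at most one with $\sup_\PP|s-s_\nu|\le\eps$ has at least $c\eps^{-2P/(P+3)}/|\log\eps|$ nodes.
\item[(c)] For some problem of Example~\ref{ex}, every subspace of $L^2(\Omega)$ that has distance at most $\eps$ from all optimal controls $u(\mu)$ has dimension at least $c\eps^{-2P/3}$.
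\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(I) Choosing the data:} For $\sigma=(\sigma_{\theta,i})$ with entries in $[-1,1]$, define a probability measure $\pi_\sigma$ on pairs $(\theta,\tau)$ as follows. The direction $\theta$ is uniform on $\mathcal D$. Given $\theta$, the offset $\tau\in[-P,P]$ has the density
\[
\frac1{2P}\Big(1+\sum_i\sigma_{\theta,i}\,\chi^{(P+3)}(\tau/h-i)\Big).
\]
Let $\Xi$ be a $1$-periodic Borel map with distribution $\pi_\sigma$ on a period, and set $(\theta,\tau)(x)=\Xi(3Lx_1)$ with a large integer $L$. On $D$ we have
\[
b\max(1,b)=\varphi(\theta\cdot\mu-\tau),\qquad\varphi(t)=1+t+t_++t_+^2.
\]
Put $F_\sigma(\mu)=\int\varphi(\theta\cdot\mu-\tau)\,d\pi_\sigma$. Since $|\theta\cdot\mu|\le P$, the function $F_0$ is a cubic polynomial with bounded coefficients, and we use it to define $f$. The distribution $\varphi'''$ equals $\delta_0'+2\delta_0$. Hence, with $\zeta=\chi'+2h\chi$,
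\begin{equation}\label{Es}
E_\sigma:=F_\sigma-F_0=\frac{h^{P+1}}{2P}\sum\sigma_{\theta,i}\,v_{\theta,i}.
\end{equation}

\textit{(II) Computing the output:} The optimality system reads
\[
p=p_0+Sy,\qquad y=S\big(b\max(1,-bp)+f\big).
\]
The function $t\mapsto b\max(1,bt)$ has slopes in $[0,b^2]$. So $b\max(1,-bp)=b\max(1,b)-qSy$ with a function $0\le q\le C$, and
\begin{equation}\label{y}
y=(I+SqS)^{-1}S\big(b\max(1,b)+f\big).
\end{equation}
As $L\to\infty$, the function $b\max(1,b)+f$ converges weakly to $E_\sigma(\mu)1_D$. It is Lipschitz in $\mu$ uniformly in $L$, and $S$ is compact. Its image under $S$ therefore converges to $E_\sigma(\mu)\ell$ uniformly in $\mu$. Consequently the output satisfies
\begin{equation}\label{s}
s_\sigma(\mu)=\gamma_\sigma(\mu)E_\sigma(\mu)+o(1),\qquad\gamma_\sigma=\big((I+SqS)^{-1}\ell,\ell\big)\in[c,C],
\end{equation}
uniformly in $\mu$ as $L\to\infty$.

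\textit{(III) Separating many outputs:} Let $\sigma$ have independent random signs as entries. By Lemma~\ref{lem:gram}, $\sigma^T\mathbf G\sigma$ has mean at least $ch^{1-P}$ and never exceeds $Ch^{1-P}$. So it is at least $ch^{1-P}$ with probability at least $c$. For a fixed sign vector $\sigma'$ and $\eta>0$, Hoeffding's inequality bounds the probability of $\sigma^T\mathbf G\sigma'>\eta h^{1-P}$ by $\exp(-c\eta^2h^{-P})$.

Put $\eps_h=h^{(P+3)/2}$. Selecting sign vectors one after another and using \eqref{Es}, we obtain at least $c\exp(c\eta^2h^{-P})$ of them with
\[
c\eps_h^2\le\int\varrho E_\sigma^2\,d\mu\le C\eps_h^2,\qquad\int\varrho E_\sigma E_{\sigma'}\,d\mu\le C\eta\eps_h^2\quad(\sigma\ne\sigma').
\]
Take $L$ so large that the remainders in \eqref{s} are at most $\eta\eps_h$. Suppose that $\sup_\PP|s_\sigma-s_{\sigma'}|\le\eta\eps_h$ for two different selected vectors. Then \eqref{s} gives $E_\sigma E_{\sigma'}\ge cE_\sigma^2-C\eta\eps_h|E_\sigma|$ pointwise. Integration yields a contradiction once $\eta$ is a sufficiently small constant. Choosing $h$ of order $\eps^{2/(P+3)}$, we thus find at least $\exp(c\eps^{-2P/(P+3)})$ problems whose outputs differ pairwise by more than $4\eps$.

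\textit{(IV) Proof of (a) and (b):} These problems require different bit strings, even for the tolerance $2\eps$. This proves (a).

For (b), consider a rule with $M\le\eps^{-2}$ nodes for one of these problems. Nodes outside $D$ have no influence. Store the other nodes, their weights and the values $(\theta,\tau)(x_j)$ with $C|\log\eps|$ bits each, rounding the weights down. These data define a perturbed finite dimensional problem \eqref{ocnu}, again with a positive semidefinite kernel. By \eqref{holder}, the original nodal solution solves it after a change of $g$ of size $C\eps^2$. The proof of Lemma~\ref{lem:stab} applies to the perturbed problem, so its output differs from $s_\nu$ by at most $\eps$. Thus $CM|\log\eps|$ bits reproduce $s$ up to $2\eps$, and (b) follows.

\textit{(V) Proof of (c):} Take $\sigma=0$. By \eqref{y}, $y\to0$ as $L\to\infty$. Hence $\|u-\max(1,b)\|\to0$ uniformly in $\mu$, and on $D$ we have $\max(1,b)=1+(\theta\cdot\mu-\tau)_+$. The functions
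\[
1_D(x)\,1_{\{\theta(x)=\theta\}}\,\chi^{(P+3)}(\tau(x)/h-i)
\]
have disjoint supports and a common norm of order $h^{P/2}$. After normalization, the coefficients of $\max(1,b)$ in this orthonormal system are $c\,h^{P/2+1}v_{\theta,i}(\mu)$, now with $\zeta=\chi'$. For every subspace $U_N$ of dimension $N$ it follows that
\[
\int\varrho\,\operatorname{dist}(\max(1,b),U_N)^2\,d\mu\ge ch^{P+2}\big(\operatorname{tr}\mathbf G-N\|\mathbf G\|\big).
\]
By Lemma~\ref{lem:gram} this is at least $ch^3$ whenever $N\le ch^{-P}$. It remains to choose $h$ of order $\eps^{2/3}$ and $L$ large.
\end{proof}

\section{Conclusions}
For box constrained Dirichlet problems with fixed $\alpha>0$ and bounded measurable data that are analytic in $P$ parameters, variational discretization admits an offline-online decomposition. Its online storage $\eps^{-2P/(P+3)}$ is optimal in the worst case up to logarithms, and its online work has the same order. A linear reduced space for the control cannot achieve this. In this sense the advantage in dimension observed in \cite{AH} can be turned into an advantage in online cost.

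The result is asymptotic. The constant in Theorem~\ref{thm:dc} may grow rapidly as $\alpha\to0$, and except for $(P,d)=(1,3)$ our basis comes from local Green's functions rather than from optimal snapshots. An efficient offline stage, mixed boundary conditions and estimates uniform in $\alpha$ are not treated here.

\end{document}
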